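# Near-Optimal Communication for Federated Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a graph neural network (GNN) across clients requires communication for both the shared model and the edges that join different clients. CE-FedGNN reaches an $\epsilon$-stationary point in $O(\epsilon^{-3})$ rounds, and distributed gradient descent needs $O(\epsilon^{-2})$. We show that the optimal exponent is $1$ when receptive fields are small. Our deterministic protocol exchanges only models, losses, gradients and last-layer embeddings. It uses $O(\sqrt D\,\epsilon^{-1}\log^2(1/\epsilon))$ rounds, where $D$ measures the size of a receptive field. Conversely, every randomized protocol needs $\epsilon^{-1+o(1)}$ bits on some instances with logarithmic $D$ and $\epsilon^{-o(1)}$ parameters. For arbitrary degrees we obtain $\tilde O(\epsilon^{-6/5})$ rounds, and $\tilde O(\epsilon^{-1})$ if second derivatives are Lipschitz. These round bounds do not depend on the size of the graph and assume no similarity between clients. Computation is unrestricted.

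## 1 Introduction

A graph of transactions or social ties is often divided among institutions that will not pool their records. A federated GNN is trained by exchanging messages instead. The loss on an edge between two clients depends on an embedding from each, so a client cannot even evaluate its own objective alone.

CE-FedGNN (Anonymous; Guo et al., 2026) handles this coupling with moving averages of embeddings and gradients. Its main theorem gives squared gradient norm $O(T^{-1/2})$ after $T$ iterations and $O(T^{3/4})$ rounds. Gradient norm $\epsilon$ thus takes $O(\epsilon^{-3})$ rounds, with a constant that grows as node sampling probabilities shrink. Computing a full gradient in every round gives $O(\epsilon^{-2})$, which is optimal for first-order methods on a general smooth function (Carmon et al., 2020).

A GNN objective has more structure than a general smooth function, because it is an average of losses from a publicly known family. The server can therefore learn to predict it. Predicting loss values to accuracy $s$ takes about $s^{-2}$ corrections and yields a model within $O(s)$ of the global optimum. Predicting gradient changes over distance $r$ to accuracy $\epsilon$ takes about $r^2/\epsilon^2$ corrections over the entire run. Between corrections, the server moves distance $r$ on its own and gains about $\epsilon r$. The total is

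$$\frac1{s^2}+\frac{r^2}{\epsilon^2}+\frac{s}{\epsilon r},$$

which has order $1/\epsilon$ at $s=r=\sqrt\epsilon$. We turn this calculation into three results.

- **Fewer rounds.** We prove an $O(\sqrt D\,\epsilon^{-1}\log^2(1/\epsilon))$ bound with cross-client edges, assuming only first-order smoothness.
- **Arbitrary degrees.** We prove an $\tilde O(\epsilon^{-6/5})$ bound for all graphs. It improves to $\tilde O(\epsilon^{-1})$ when the activation and loss have Lipschitz second derivatives.
- **A matching lower bound.** The exponent $1$ in the first result cannot be lowered, whatever the messages contain and however much the parties compute.

The results concern communication. Our protocol uses exhaustive searches and does not retain the cheap iterations of CE-FedGNN. We report no experiments.

## 2 Related Work

**Federated Learning with Coupled Objectives.** FeDXL (Guo et al., 2023) treats pairwise losses across clients, and CE-FedGNN treats multilayer message passing. The 2026 version of CE-FedGNN keeps the $O(\epsilon^{-3})$ round bound. For federated multilevel composition, Tarzanagh et al. (2023) obtain $O(\epsilon^{-2})$ rounds in our normalization. With Lipschitz Hessians, the first-order query complexity is $\Theta(\epsilon^{-7/4})$ (Zhou, 2026; Zhang et al., 2026), and cubic regularization takes $O(\epsilon^{-3/2})$ Hessian evaluations (Nesterov & Polyak, 2006).

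**Surrogates and Online Prediction.** Correcting a surrogate by a true gradient goes back at least to DANE (Shamir et al., 2014); see Jiang et al. (2024) for nonconvex guarantees. Those works assume that a similar objective is available, whereas we learn one. Teaching a predictor through its errors follows Hardt & Rothblum (2010). We use sequential covers (Rakhlin et al., 2015), chained exponential weights (Cesa-Bianchi & Lugosi, 1999), and the conversion of mistake bounds into experts (Ben-David et al., 2009). Lowy et al. (2024), building on an idea of Nesterov, use a nearly optimal starting point to improve stationarity in private optimization.

**Lower Bounds.** Recursive hard functions give query lower bounds for stationarity in low dimension (arXiv:2612.39689; arXiv:2612.42959). We need a bound for clients that know their own objectives completely. Babichenko & Rubinstein (2020) combine lifting with variables that imitate private data to prove such bounds for potential games. We use that approach together with a table based on Siegel's (2004) hashing and Bloomier filters (Chazelle et al., 2004), and the lifting theorem of Chattopadhyay et al. (2019).

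## 3 Method

### 3.1 Problem Statement

We use the setting of the main theorem of CE-FedGNN. Nodes are divided among $N$ clients. The aggregation neighborhood $\mathcal N(v)\ni v$ lies on the client hosting $v$, while labeled edges may join different clients. From features $h_v^0\in\mathbb R^{d_0}$, define

$$\bar h_v^{l-1}=\frac1{|\mathcal N(v)|}\sum_{u\in\mathcal N(v)}h_u^{l-1},\qquad h_v^l=\phi(W^l\bar h_v^{l-1}),\qquad l=1,\dots,L. \tag{1}$$

The model is $W=(W^1,\dots,W^L,\theta)\in\mathcal W\subset\mathbb R^d$, where $\theta$ parametrizes the prediction head. An edge $e=(u,v)$ has a label $y_e\in\mathcal Y$ known to both hosts. Node tasks correspond to $u=v$. With $\mathcal E_i$ the labeled edges incident to client $i$, set

$$f_e(W)=\ell(\theta,h_u^L,h_v^L;y_e),\qquad F_i=\frac1{|\mathcal E_i|}\sum_{e\in\mathcal E_i}f_e,\qquad F=\frac1N\sum_{i=1}^NF_i. \tag{2}$$

**Assumption 3.1.**

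1. $\mathcal W$ is closed and convex, and $\|W\|\le C_W$ on it.
2. $\phi$ is $C_0$-Lipschitz and $C_1$-smooth. Features lie in the unit ball, and $C_H\ge1$ bounds the norm of every embedding that such features can produce.
3. $\mathcal Y$ is finite. For these parameters and for embeddings of norm at most $C_H$, each $\ell(\cdot;y)$ is bounded by $C_0$, $C_0$-Lipschitz and $C_1$-smooth.

The architecture, loss, domain, constants and counts $|\mathcal E_i|$ are public. Write $F^*=\min_{\mathcal W}F$.

CE-FedGNN assumes that its weights stay bounded. We enforce this by the projection $\Pi$ onto $\mathcal W$, and call $W$ *$\epsilon$-stationary* if

$$\mathcal G(W):=\|W-\Pi(W-\nabla F(W))\|\le\epsilon.$$

At distance more than $\epsilon$ from the boundary, this is equivalent to $\|\nabla F(W)\|\le\epsilon$.

In one *round*, each client exchanges a message with the server and with each adjacent client, possibly through the server. A message holds $O(1)$ vectors of dimension at most $d$. Between clients it may also hold one last-layer embedding per shared edge. Each number has $O(\log(Nd/\epsilon))$ bits.

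Unrolling (1) gives the *computation tree* of a node. Let $D$ be a public upper bound on $\log(2|\mathcal Y|)$ plus $d_0$ times the size of any computation tree. Neighborhoods of size at most $k$ give $D=O(d_0k^L+\log|\mathcal Y|)$.

In the upper bounds, $O(\cdot)$ hides only $L,C_0,C_1,C_W,C_H$. The notation $\tilde O(\cdot)$ also hides a polynomial in $d$, $\log|\mathcal Y|$ and $\log(1/\epsilon)$, whose degree depends only on $L$. We rescale the loss by a constant so that every $f_e$ is $1$-smooth (Appendix A).

### 3.2 A Communication-Efficient Algorithm

Both stages of the algorithm use the same prediction tool. Let $\mathcal H$ be a class of Euclidean-valued functions of a query, bounded in norm by $b$. Fix a family of admissible query sequences. An *expert* maps the queries so far, including the current one, to a vector.

We say that $\mathcal H$ has *entropy* $H(\sigma)$, with $H$ nonincreasing, if there are at most $e^{H(\sigma)}$ experts with the following property. For every $f\in\mathcal H$ and every admissible sequence, one of the experts is within $\sigma$ of $f$ throughout that sequence. For a tolerance $\tau>0$, define

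$$\sigma_j=b2^{-j},\qquad \Gamma=\sum_{j\ge1:\ \sigma_j>\tau/2}\sigma_j\sqrt{H(\sigma_j)},\qquad T_*=\left\lfloor\frac{36\Gamma^2}{\tau^2}\right\rfloor+1. \tag{3}$$

**Lemma 3.2.** *There is a deterministic predictor with the following guarantee. Let $g\in\operatorname{conv}\mathcal H$ and let $Q_1,\dots,Q_{T_*}$ be admissible. After predicting $\hat o_t$ at $Q_t$, the predictor is updated with $o_t$, where $\|o_t-g(Q_t)\|\le\tau$. Then*

$$\frac1{T_*}\sum_{t=1}^{T_*}\|\hat o_t-o_t\|<3\tau. \tag{4}$$

**Remark.** If the predictor is updated only after errors of at least $3\tau$, it is updated fewer than $T_*$ times. Consulting it without an update leaves its history unchanged. Two parties that see the same updates hold identical copies.

**Stage 1: warm start.** Fix $s\in[\epsilon,1]$ and a public $s$-net $\mathcal W_s\subset\mathcal W$. Transmitted embeddings and losses are rounded to accuracy $s$, and errors are measured against the rounded values.

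First, for every ordered pair $(j,i)$ of adjacent clients, both keep one predictor per shared edge, with tolerance $s$. It predicts the embedding of the endpoint hosted by $j$. While the mean error over these edges is at least $3s$ at some $W\in\mathcal W_s$, client $j$ sends that $W$ and the embeddings at $W$. All these predictors are then updated.

Next, client $i$ substitutes the predicted remote embeddings into $F_i$. It teaches the resulting function to the server in the same way, using a predictor for $F_i$ with tolerance $s'=(4C_0+1)s$. The server chooses $X\in\mathcal W_s$ to minimize the average of the $N$ predictions.

**Lemma 3.3.** *Stage 1 returns $X$ with $F(X)-F^*=O(s)$. It can be run in $O(Ds^{-2}\log(2/s))$ rounds, or in $\tilde O(s^{-2})$ rounds on any graph.*

**Stage 2: predicted descent.** In $O(1)$ rounds the server can *evaluate* a model $W$. This returns $\tilde F(W)$ and $\tilde g(W)$ within $\kappa=\epsilon^2/100$ of $F(W)$ and $\nabla F(W)$. The server keeps an evaluated anchor $X$ and one predictor $\hat o(X,W)$ for $\nabla F(W)-\nabla F(X)$. The predictor is retained when the anchor changes. Set

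$$\hat g(W)=\tilde g(X)+\hat o(X,W).$$

To *update at $W$* is to give the predictor the query $(X,W)$ and the feedback $\tilde g(W)-\tilde g(X)$.

> **Algorithm 1** (parameters $s,r$)
>
> Run Stage 1 and evaluate its output $X$. Then repeat:
>
> 1. Without communication, compute $W_0=X$ and $W_{k+1}=\Pi(W_k-\hat g(W_k))$. Write $\delta_k=\|W_{k+1}-W_k\|$ and $\Lambda_k=\sum_{i<k}\delta_i$. Stop at the first $k$ with $\Lambda_k\ge r$ or, failing that, $\delta_k\le\epsilon/2$.
> 2. If $\Lambda_k<r$, evaluate $W_k$. Output it if $\|\hat g(W_k)-\tilde g(W_k)\|<\epsilon/16$. Otherwise update at $W_k$.
> 3. If $\Lambda_k\ge r$, evaluate $W_k$ and let $\Psi_i=\tilde F(W_i)+\epsilon\Lambda_i/8$. If $\Psi_k\le\Psi_0$, set $X\leftarrow W_k$. Otherwise use bisection to find $i<k$ with $\Psi_{i+1}>\Psi_i$, and update at $W_i$.

**Lemma 3.4.** *Let $r\le s$ and $\epsilon\le1/2$. For any Stage 2 predictor, the anchors travel a total distance of at most $\Lambda=O(s/\epsilon)$. Every update has $\|W-X\|\le r$ and follows an error of at least $\epsilon/16$. If at most $T$ updates occur, Stage 2 stops within*

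$$O\left(\left(1+T+\frac{s}{\epsilon r}\right)\log\frac1\epsilon\right)$$

*rounds. Its output is $\epsilon$-stationary and has objective value $F^*+O(s)$.*

Choosing the predictor and balancing $s$ and $r$ gives the main result.

**Theorem 3.5.** *Under Assumption 3.1, for $\epsilon$ below a constant, Algorithm 1 deterministically returns an $\epsilon$-stationary point $\hat W$ with the following guarantees.*

| | Setting | Rounds | $F(\hat W)-F^*$ |
|---|---|---|---|
| (a) | $D\le\epsilon^{-2}$ | $O(\sqrt D\,\epsilon^{-1}\log^2(1/\epsilon))$ | $O(D^{1/4}\epsilon^{1/2})$ |
| (b) | any graph | $\tilde O(\epsilon^{-6/5})$ | $O(\epsilon^{3/5})$ |
| (c) | any graph, with $\phi''$ and $\nabla^2\ell$ both $C_1$-Lipschitz | $\tilde O(\epsilon^{-1})$ | $O(\epsilon^{1/2})$ |

**Remark.** At the accuracy $\epsilon^2=T^{-1/2}$ of CE-FedGNN, the round exponent falls from $T^{3/4}$ to $T^{1/4}$ in (a) and (c), and to $T^{3/10}$ in (b). No node sampling probability enters. Part (c) covers tanh, sigmoid, softplus and GELU networks with a softmax cross-entropy head. If no global minimizer lies on the boundary of $\mathcal W$, the last column keeps $\hat W$ away from the boundary for small $\epsilon$. In that case $\|\nabla F(\hat W)\|\le\epsilon$.

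### 3.3 Lower Bound and Analysis

**Theorem 3.6.** *For every $\eta>0$ and all sufficiently small $\epsilon$, there is an architecture that satisfies Assumption 3.1 with absolute constants, has $d\le\epsilon^{-\eta}$, and has the following property. On two-client graphs of degree one, for which $D=O(\log(1/\epsilon))$, every randomized protocol that finds an $\epsilon$-stationary point with probability at least $2/3$ communicates at least $\epsilon^{-1+\eta}$ bits in the worst case.*

**Remark.** Let the message length and the constant in a round bound be any fixed polynomials in $d$, $D$ and $\log(1/\epsilon)$. Theorem 3.6 still excludes $\epsilon^{-\alpha}$ rounds for every $\alpha<1$. Hence the exponent in Theorem 3.5(a) is optimal.

The hard instance uses a specially designed smooth head, so a particular standard loss could be easier. For unbounded degrees we place the optimal exponent in $[1,6/5]$ but do not determine it. We do not claim optimality under the extra smoothness in (c).

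## 4 Ethics Statement

This work is theoretical and uses no data. Algorithm 1 sends no raw features, but embeddings and gradients can reveal them. It carries no differential privacy guarantee.

## References

- Anonymous. Provably communication-efficient federated graph neural network. Manuscript under review.
- Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. *FOCS*, 2020.
- S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056, 2019.
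- B. Chazelle, J. Kilian, R. Rubinfeld, and A. Tal. The Bloomier filter. *SODA*, 2004.
- Z. Guo, R. Jin, J. Luo, and T. Yang. FeDXL: Provable federated learning for deep X-risk optimization. *ICML*, 2023.
- Z. Guo, W. Wu, C. Chen, L. Zhang, O. Kotevska, and R. Madduri. Provably communication-efficient and privacy-preserving federated graph neural networks. arXiv:2605.26243, 2026.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- X. Jiang, A. Rodomanov, and S. Stich. Federated optimization with doubly regularized drift correction. arXiv:2404.08447, 2024.
- A. Lowy, J. Ullman, and S. Wright. How to make the gradients small privately. arXiv:2402.11173, 2024.
- Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.
- A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
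- O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing*, 2004.
- D. A. Tarzanagh, M. Li, P. Sharma, and S. Oymak. Federated multi-sequence stochastic approximation with local hypergradient estimation. arXiv:2306.01648, 2023.
- H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
- *Gradient descent is optimal for nonconvex optimization when $d\ge7$.* arXiv:2612.39689.
- *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

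## A Graph Neural Network

The *order-$k$ jet* of a function of $W$ consists of its value and its derivatives through order $k$. The chain rule gives two facts.

- The jet of $h_v^l$ is a public function of $W$ and the mean of the jets of $h_u^{l-1}$ over $u\in\mathcal N(v)$.
- The jet of $f_e$ is a public function of $W$, $y_e$ and the jets of its two endpoint embeddings.

For $k\le1$, these functions are built from linear and bilinear operations and the Lipschitz maps $\phi,\phi',\ell,\nabla\ell$. By induction on $l$, the jets are bounded and these functions are Lipschitz, with $O(1)$ constants in operator norm. Under the hypothesis of Theorem 3.5(c), the same holds for $k=2$. Before applying such a function to an approximate argument, we project that argument onto the closed convex hull of its possible true values.

In particular, embeddings and edge losses are $O(1)$-Lipschitz and $O(1)$-smooth, and in case (c) they have $O(1)$-Lipschitz Hessians. For $\beta\ge1$, the standard inequality

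$$\|W-\Pi(W-g)\|\le\beta\|W-\Pi(W-g/\beta)\|$$

shows that rescaling to $1$-smooth losses changes $\epsilon$ only by a constant.

Each class below ranges over all permitted graphs, features and labels, so it is public.

**Lemma A.1.** *Under the bound $D$, the classes of functions $h_v^L$, $f_e$ and $\nabla f_e$ have uniform $\sigma$-covers on $\mathcal W$ of logarithmic size $O(D\log(2+1/\sigma))$.*

*Proof.* There are at most $4^D$ ordered rooted trees with at most $D$ vertices. Specify the one or two computation trees, the label, and a point of a $c\sigma$-net of the unit ball for every leaf feature. By the two facts above, this rounding changes the order-one jets by $O(c\sigma)$. Take $c$ to be a small constant. ∎

**Lemma A.2.** *For arbitrary degrees, on sequences of at most $T$ models, the classes of $h_v^L$ and $f_e$ have entropy $\sigma^{-2}\operatorname{poly}(d,\log|\mathcal Y|,\log(2+T/\sigma))$. In case (c), so does the class of $\nabla^2f_e$.*

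*Proof.* Use jets of order zero, or order two in case (c), with Euclidean norms. Their dimensions, bounds and Lipschitz constants are polynomial in $d$. Only scales $\sigma$ below the bound of a class matter, since the zero expert covers larger scales.

The input features are constant functions and have the claimed entropy. The form of the bound is preserved by taking pairs, choosing a label, and applying a public Lipschitz map. It remains to show that it is preserved by taking a convex hull.

Suppose $\mathcal H$ has such entropy and $g\in\operatorname{conv}\mathcal H$. Apply Lemma 3.2 with $\tau=\sigma/4$. By (3), $T_*$ is $\sigma^{-2}$ times a polynomial of the stated kind. Along a query sequence, round $g$ to a fixed $\tau$-net of its bounding ball, and update only on errors of at least $3\tau$. Fewer than $T_*$ updates occur.

The update times and rounded values specify an expert. It replays the predictor, outputs the supplied value at update times, and outputs the prediction otherwise. It is within $4\tau=\sigma$ of $g$ throughout. The logarithm of the number of specifications is at most $T_*\operatorname{poly}(d)\log(2+T/\sigma)$. Induction over the $L$ layers completes the proof. ∎

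In our applications, $T_*$ is polynomial in $d,\log|\mathcal Y|,1/\epsilon$ and $\log T$. We may therefore fix a polynomial horizon $T\ge T_*$.

**Lemma A.3.** *There are public $O(1)$-Lipschitz maps $\Phi_y$ such that $\nabla F$ is a convex combination of functions $W\mapsto\Phi_y(W,Z(W))$. Each $Z$ has at most $2d$ coordinates and is bounded, Lipschitz and smooth, with $O(1)$ constants.*

*Proof.* Differentiating (1) in a direction $\dot W$ gives

$$\dot h_v^l=\operatorname{diag}\big(\phi'(W^l\bar h_v^{l-1})\big)\Big(\dot W^l\bar h_v^{l-1}+W^l\,\mathbb E_{u\in\mathcal N(v)}\dot h_u^{l-1}\Big),\qquad \dot h_v^0=0.$$

Unroll this identity. The Jacobian of $h_v^L$ becomes an expectation over a random walk $v_L=v,v_{L-1},\dots,v_1$, whose law does not depend on $W$. The integrand is a public Lipschitz function of $W$ and $(\bar h_{v_l}^{l-1})_{l\le L}$. These vectors also determine $h_v^L$.

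Let $Z$ collect the vectors for one walk from each endpoint of an edge. Apply the chain rule to $\ell$ and average over edges. ∎

## B Analysis

### B.1 Proof of Lemma 3.2

Exponential weights over $n$ experts, with losses in an interval of length $B$, has regret at most $B\sqrt{T\log(n)/2}$ at a known horizon $T$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

Put $T=T_*$. Let $J$ be the last index in the sum (3), or $0$ if the sum is empty. Then $\sigma_J\le\tau$. Take an expert cover at each scale $\sigma_j$, using only the zero expert for $j=0$.

A *level-$j$ link* is the difference of a scale-$j$ expert and a scale-$(j-1)$ expert, projected onto the ball of radius $3\sigma_j$. There are at most $e^{2H(\sigma_j)}$ links. Run exponential weights at each level, and predict the sum over levels of the weighted mean links.

After seeing $o_t$, let $v_t$ be the unit vector along $\hat o_t-o_t$, or zero if they agree. Charge each link its inner product with $v_t$. The regret at level $j$ is at most $6\sigma_j\sqrt{TH(\sigma_j)}$.

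Fix $f\in\mathcal H$ and choose at each scale an expert that is accurate on the realized sequence. Consecutive choices differ by at most $3\sigma_j$, so their links are unchanged by projection. These links telescope to within $\tau$ of $f$. Hence

$$\sum_{t\le T}\langle v_t,\hat o_t-f(Q_t)\rangle\le\tau T+6\Gamma\sqrt T.$$

The left side is affine in $f$, so the inequality also holds for $g$. Replacing $g(Q_t)$ by $o_t$ gives

$$\sum_{t\le T}\|\hat o_t-o_t\|\le2\tau T+6\Gamma\sqrt T<3\tau T.\qquad∎$$

### B.2 Proof of Lemma 3.3

For embeddings and losses, Lemma A.1 gives $T_*=O(Ds^{-2}\log(2/s))$, and Lemma A.2 gives $T_*=\tilde O(s^{-2})$.

Suppose an ordered pair of clients made $T_*$ updates. Averaging (4) over their shared edges would contradict the rule that every update has mean error at least $3s$. All pairs work in parallel, so this part takes fewer than $T_*$ rounds.

Afterwards, the mean embedding error for each pair is at most $4s$ at every point of $\mathcal W_s$. The substituted objective of client $i$ is therefore within $4C_0s$ of $F_i$, and within $s'$ after rounding. Since $F_i$ is a convex combination of edge losses, Lemma 3.2 also bounds the second part.

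On termination, the server's prediction is within $4s'$ of $F_i$ throughout $\mathcal W_s$. Thus

$$F(X)\le\min_{\mathcal W_s}F+8s'=F^*+O(s).\qquad∎$$

### B.3 Proof of Lemma 3.4

*Evaluation.* The server broadcasts a nearby point of a fine public net of $\mathcal W$. Adjacent clients exchange rounded embeddings. Each client computes its own loss and head derivative, together with all chain-rule terms of $F$ that pass through endpoints it hosts. The server adds these contributions with the public weights in (2). By Appendix A, $O(\log(Nd/\epsilon))$ bits per number give accuracy $\kappa$. We fix the rounding rules, so $\tilde F$ and $\tilde g$ are functions of $W$.

*Updates.* Let $e_i=\|\hat g(W_i)-\nabla F(W_i)\|$. The projection step satisfies $\langle\hat g(W_i),W_{i+1}-W_i\rangle\le-\delta_i^2$. Smoothness and nonexpansiveness of $\Pi$ give

$$F(W_{i+1})-F(W_i)\le-\tfrac12\delta_i^2+e_i\delta_i,\qquad \mathcal G(W_i)\le\delta_i+e_i. \tag{5}$$

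An update in Step 2 has the claimed properties by definition.

In Step 3, bisection maintains indices $i<i'$ with $\Psi_{i'}>\Psi_i$ until they are adjacent. The resulting $i<k$ has $\Lambda_i<r$ and $\delta_i>\epsilon/2$. By (5),

$$0<-\tfrac12\delta_i^2+e_i\delta_i+2\kappa+\tfrac\epsilon8\delta_i.$$

Therefore $e_i>\epsilon/8-\epsilon/25$. The observed error is at least $e_i-\kappa>\epsilon/16$.

*Moves.* Each move decreases $\tilde F(X)$ by at least $\epsilon\Lambda_k/8$, with $\Lambda_k\ge r$. By Lemma 3.3, the total available decrease is $O(s)+2\kappa=O(s)$. So the total distance is $O(s/\epsilon)$, and there are $O(s/(\epsilon r))$ moves.

*Termination.* Every pass moves, updates or stops. Since $k\le2r/\epsilon+1$, a pass uses $O(\log(1/\epsilon))$ evaluations. At the output, (5) gives $\mathcal G\le\epsilon/2+\epsilon/16+\kappa<\epsilon$. The output is within $r\le s$ of an anchor, so its value is $F^*+O(s)$. ∎

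### B.4 Proof of Theorem 3.5

Call a sequence of queries $(X_t,W_t)$ admissible if

$$\|W_t-X_t\|\le r,\qquad \sum_t\|X_{t+1}-X_t\|\le\Lambda=O(s/\epsilon).$$

Use Lemma 3.2 with $\tau=\epsilon/48$. By Lemma 3.4, the updates form an admissible sequence and each has error at least $3\tau$. The feedback is within $2\kappa\le\tau/2$ of $\nabla F(W)-\nabla F(X)$.

It therefore suffices to choose $\mathcal H$ whose convex hull contains this increment up to a uniform error of $\tau/2$. Stage 2 then takes

$$O\left(\left(1+\frac{\Gamma^2}{\epsilon^2}+\frac{s}{\epsilon r}\right)\log\frac1\epsilon\right) \tag{6}$$

rounds.

**Part (a).** Take the class of increments $\nabla f_e(W)-\nabla f_e(X)$, with $b=r$. Lemma A.1 gives $\Gamma^2=O(r^2D\log(1/\epsilon))$. Choose $s=D^{1/4}\sqrt\epsilon$ and $r=D^{-1/4}\sqrt\epsilon$. Then

$$\frac D{s^2}=\frac{Dr^2}{\epsilon^2}=\frac{s}{\epsilon r}=\frac{\sqrt D}\epsilon.$$

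Lemma 3.3 and (6) give the claim.

**Part (b).** Choose $s=\epsilon^{3/5}$ and $r=\epsilon^{4/5}$. Take the class of functions

$$\Phi_y(W,Z(W))-\Phi_y(X,Z(X))$$

from Lemma A.3. It has $b=O(r)$. We bound its entropy at scales $\tau/2<\sigma\le b$.

Put $\rho=c\sqrt\sigma$ for a small constant $c$. For $\epsilon$ below a constant, $\rho\ge r$. Start a new segment of the query sequence whenever the anchor is farther than $\rho$ from the first anchor of the current segment. There are at most $1+\Lambda/\rho$ segments, and the query history determines them.

All queried points in a segment lie within $2\rho$ of its first anchor. The affine Taylor approximation of $Z$ at that anchor has error $O(c^2\sigma)$ at these points. Its coefficients can be rounded using $O(d^2\log(2+d/\sigma))$ bits, with additional error $O(c\sigma)$.

An expert specifies $y$ and one rounded affine map per segment, and substitutes these maps for $Z$. For small $c$, one such expert is $\sigma$-accurate throughout. Thus

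$$H(\sigma)=\tilde O(1+\Lambda\sigma^{-1/2}),\qquad \Gamma^2=\tilde O(r^2+\Lambda r^{3/2}).$$

Since $\Lambda=O(\epsilon^{-2/5})$, each of $s^{-2}$, $\Gamma^2/\epsilon^2$ and $s/(\epsilon r)$ is $\tilde O(\epsilon^{-6/5})$.

**Part (c).** Choose $s=\sqrt\epsilon$ and $r=c\sqrt\epsilon$. Take the class of functions $\nabla^2f_e(X)(W-X)$, with $b=r$. Its convex hull contains the gradient increment up to error $O(r^2)$, which is at most $\tau/2$ for small $c$.

Restrict admissible sequences to the polynomial horizon of Lemma A.2, and apply that lemma at accuracy $\sigma/r$. This gives $H(\sigma)=\tilde O(r^2/\sigma^2)$ and $\Gamma=\tilde O(r)$. Both stages take $\tilde O(1/\epsilon)$ rounds.

In all three cases, Lemma 3.4 gives $F(\hat W)-F^*=O(s)$. ∎

## C Analysis of the Lower Bound

We first hide a list of $n$ keys in two inputs of nearly linear length. We then build a smooth function whose projected gradient has size at least about $n^{-1/2}$ unless the last key has been found. Writing this function as an average of public losses costs another factor of about $n^{-1/2}$.

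### C.1 A Hidden List

Let $q=\lceil4\log_2n\rceil$. A *key* is an element of $\{\pm1\}^q$.

**Lemma C.1.** *For large $n$, there are a power of four $P=O(n\log^3n)$, an integer $M=O(\log^3n)$, and a set of valid pairs $(a,a')\in\{\pm1\}^P\times\{\pm1\}^P$. Each valid pair determines distinct keys $p_1=\mathbf 1,p_2,\dots,p_n$, and the following hold.*

1. *Each key $p$ selects substrings $a[p],a'[p]$ at $M$ public positions. A public decoder satisfies $\operatorname{Dec}(a[p],a'[p])=(t,p_{t+1})$ if $p=p_t$, and returns $\bot$ for keys off the list. Here $p_{n+1}=\mathbf 1$.*
2. *Two parties holding $a$ and $a'$ need $\Omega(n)$ bits to find $p_n$ with probability $2/3$.*

*Proof.* Consider a table with $g=4q$ rows of $16n$ cells, each holding $4q$ bits. Give every key $p$ a set $S_p$ with one independent uniform cell per row. The value of $p$ is the XOR of these cells.

The table is *valid* for a list if each $p_t$ has value $(0^{2q},t,p_{t+1})$ and no other key has a value beginning with $0^{2q}$. A valid table determines its list. Values not of this form decode to $\bot$.

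*Choosing the sets.* A set $Q$ of cells *opens* $p$ if $|Q\cap S_p|\ge g/2$. If $Q$ has at most $n$ cells per row, this has probability at most $2^g16^{-g/2}=2^{-g}$. The probability that some set of $n$ cells opens $\lceil n/4\rceil$ keys is therefore at most

$$(16ng)^n(2^{q-g})^{n/4}=o(1).$$

Call a list *good* if its keys are distinct and no key $p$, on or off the list, is opened by $\bigcup_{t:p_t\ne p}S_{p_t}$. A fixed list of distinct keys fails this with probability at most $2^{q-g}$. We can thus fix the sets $S_p$ so that any $n$ cells open at most $n/4$ keys, and so that independent uniform $p_2,\dots,p_n$ give a good list with probability $1-o(1)$.

For a good list, more than half the cells of each $p_t$ belong to no other list key. Draw the table uniformly subject to the $n$ prescribed values, which is possible because of these private cells. Every key off the list has an unconstrained cell, so its value is uniform. The table is valid with probability at least $1-2^{-q}$.

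*Query lower bound.* Consider a decision tree that reads at most $n$ cells. Let $Q$ contain the cells read so far and the next cell to be read. If $Q$ does not open $p_t$, then $p_t$ has a private cell outside $Q$. Summing over that cell removes the constraint for $p_t$. So the joint law of the cells in $Q$ is determined by the constraints of the opened list keys.

On good lists, we can therefore simulate the tree exactly with an oracle that returns $(t,p_{t+1})$ at $p_t$ and $\bot$ elsewhere. Query each key when it opens, and sample the next cell from its conditional law. This takes at most $n/4$ oracle queries.

Treat the output as one more query, and draw the list uniformly. Compare the oracle with a truncated one that recognizes only $p_1$ and keys already returned as pointers. Under the truncated oracle, the revealed prefix grows by at most one key per query, and each query is independent of the unrevealed keys. A query hits an unrevealed key with total probability at most $n^22^{-q}=o(1)$. Absent such a hit, the oracles agree and the output is not $p_n$.

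By averaging over random choices, finding $p_n$ on valid tables with error $0.4$ requires more than $n$ bit queries.

*Lifting.* We use Theorem 1.2 of Chattopadhyay et al. (2019), specialized to inner product. For a search problem $S$ on $n'$ bits and $b\ge C\log n'$, with $C$ an absolute constant, it gives

$$R^{\rm cc}_{1/3}(S\circ \mathrm{IP}_b^{n'})=\Omega\Big(\big(R^{\rm dt}_{1/3+2^{-b/16}}(S)-O(1)\big)\,b\Big).$$

Here $R^{\rm cc}$ and $R^{\rm dt}$ are public-coin communication and randomized query complexity at the indicated error. Each input bit of $S$ is replaced by the inner product modulo two of two $b$-bit strings, one per party.

Apply this to the table, allowing any output on invalid tables. Its length is $n'=O(n\log^2n)$, and each key reads $O(\log^2n)$ bits. Taking $b=\Theta(\log n)$ and padding to a power of four proves the lemma. ∎

### C.2 A Potential That Follows the List

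Fix an integer $m\ge1$ and let $K$ be large. Constants below may depend on $m$.

Take the complete $K$-ary tree of height $m$. Number its $n=\Theta(K^m)$ vertices in post-order, so that vertex $\omega$ has key $p_\omega$ and the root has key $p_n$. Write $\omega i$ for the $i$-th child of $\omega$.

All vertices of height $j$ that are $i$-th children share one *register* $B(\omega)=(j,i)$. The root has its own register. Register $B$ has variables $x_B\in[-1,1]^q$.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi(1/8)=1/2$ and $\chi=1$ on $[1/4,\infty)$. Put $c(t)=\chi(t-1/2)$ and $\psi(t)=(2t-1)_+^3$. For a vector argument, $\chi$ and $\psi$ denote the product over coordinates. With $\circ$ the coordinatewise product, define the *ideal signals*

$$u_\omega=\psi(p_\omega\circ x_{B(\omega)}),\qquad \pi_\omega=\frac12+\frac{\langle p_\omega,x_{B(\omega)}\rangle}{2q}. \tag{7}$$

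Let $\lambda_j=(K+2)^j$. For a leaf, set $V_\omega=\pi_\omega$. At height $j\ge1$, put $c_{\omega,i}=\prod_{i'\le i}c(u_{\omega i'})$ and

$$\begin{aligned}U_\omega&=\sum_{i=1}^Kc_{\omega,i-1}V_{\omega i}+\lambda_{j-1}c_{\omega,K}\pi_\omega,\\ V_\omega&=(1-\chi(u_\omega))U_\omega+\lambda_{j-1}\big((K+1)\chi(u_\omega)+u_\omega\big).\end{aligned} \tag{8}$$

Induction gives $0\le U_\omega\le(K+1)\lambda_{j-1}$ and $0\le V_\omega\le\lambda_j$. Once $u_\omega>1/4$, the reward $V_\omega$ no longer depends on lower registers, so the next subtree can reuse them.

**Lemma C.2.** *Use the ideal signals, and let $\mu_j=\lambda_j/(4q(K+2))$. Suppose $\omega$ has height $j$ and $u_\omega<3/4$. Then some vertex $\nu$ in its subtree, of height $j'$, has a coordinate $k$ with*

$$p_{\nu,k}\,x_{B(\nu),k}\le1-\frac1{24q},\qquad p_{\nu,k}\frac{\partial V_\omega}{\partial x_{B(\nu),k}}\ge2^{-j}\mu_{j'}.$$

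*Proof.* If $u_\nu<3/4$, some coordinate satisfies the first inequality, since $(1-1/(12q))^{3q}\ge3/4$.

Let $\partial$ be a partial derivative in the register of $\omega$, multiplied by the corresponding sign of $p_\omega$. For a leaf, $\partial V_\omega=1/(2q)$. Otherwise $\partial u_\omega\ge6u_\omega$, and the upper bound on $U_\omega$ gives

$$\partial V_\omega\ge\lambda_{j-1}\left(6u_\omega+\frac{(1-\chi(u_\omega))c_{\omega,K}}{2q}\right).$$

Hence

$$\partial V_\omega\ge\mu_j\quad\text{if $\omega$ is a leaf, or $u_\omega\ge1/8$, or $c_{\omega,K}=1$.} \tag{9}$$

In these cases take $\nu=\omega$.

In the remaining case, $1-\chi(u_\omega)\ge1/2$. Let $i$ be the first index with $c(u_{\omega i})<1$, so that $u_{\omega i}<3/4$. Earlier children have $u>1/2$, and their rewards depend locally only on their own registers.

If $u_{\omega i}\ge1/8$, take $\nu=\omega i$ and apply (9) to it. The later terms of $U_\omega$ depend on its register only through $c(u_{\omega i})$, with nonnegative coefficients. They can only increase the signed derivative.

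If $u_{\omega i}<1/8$, all later terms vanish locally, and we apply the induction hypothesis to $\omega i$.

In either case, passing from $V_{\omega i}$ to $V_\omega$ loses at most a factor of two. ∎

### C.3 Separating Public and Private Terms

Add variables $\xi_B\in[-2,2]^{2M}$ to each register. They will track

$$A(x_B)=\sum_p\chi(p\circ x_B)\,(a[p],a'[p]).$$

For $\zeta\in\{\pm1\}^{2M}$, let $\operatorname{next}(\zeta)$ be the key in $\operatorname{Dec}(\zeta)$, or zero if the decoder returns $\bot$. Replace (7) by the *public signals*

$$\begin{aligned}u_\omega&=\psi(|x_{B(\omega)}|)\sum_{\zeta:\ \operatorname{Dec}(\zeta)=(\omega,\cdot)}\chi(\zeta\circ\xi_{B(\omega)}),\\ \pi_\omega&=\frac12+\frac1{2q}\sum_\zeta\chi(\zeta\circ\xi_{B(\omega-1)})\,\langle\operatorname{next}(\zeta),x_{B(\omega)}\rangle.\end{aligned}$$

The signal $\pi_1$ is already public and stays unchanged. In each sum, at most one term is nonzero or has a nonzero derivative at any point. So the signals are $C^2$, lie in $[0,1]$, and have $O(1)$ first and second partial derivatives.

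Let $V$ be the root reward (8) with these signals, and define

$$E=-V+K^4\sum_B\lambda_{j(B)}\|\xi_B-A(x_B)\|^2,$$

where $j(B)$ is the height of $B$. Since $\|A(x)\|^2=2M\chi(|x|)^2$ does not depend on the inputs,

$$E=E^0+E_a^1+E_{a'}^2. \tag{10}$$

Here $E^0$ is public, and the other two terms are linear in $a$ and $a'$, respectively.

**Lemma C.3.** *For variables $z,z'$ of heights $j,j'$,*

$$|\partial_zV|=O(K^3\lambda_j),\qquad |\partial_z\partial_{z'}V|=O(K^4\lambda_{\min(j,j')}).$$

*For arbitrary sign inputs, each term of (10) has value $O(K^5M\lambda_m)$, first partials $O(K^4M\lambda_j)$, and second partials $O(K^4M\lambda_{\min(j,j')})$.*

*Proof.* Expand $V=\sum_\omega\alpha_\omega R_\omega$, where

$$\alpha_{\rm root}=1,\qquad\alpha_{\omega i}=\alpha_\omega(1-\chi(u_\omega))c_{\omega,i-1}.$$

For a leaf, $R_\omega=\pi_\omega$. At height $j\ge1$,

$$R_\omega=\lambda_{j-1}\big[(1-\chi(u_\omega))c_{\omega,K}\pi_\omega+(K+1)\chi(u_\omega)+u_\omega\big].$$

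Consider two vertices of equal height with different parents. Their ancestors split at siblings $\nu i$ and $\nu i'$ with $i<i'$. One weight contains $1-\chi(u_{\nu i})$, and the other contains $c(u_{\nu i})$. These factors have disjoint closed supports. Hence, near any point, all but at most $K$ terms at each height vanish identically.

A term of height $j$ is a sum of at most three products with coefficients $O(\lambda_j)$. Each product has $O(K)$ factors in $[0,1]$ with bounded first and second partials. Its first partials are thus $O(K\lambda_j)$, and its second partials are $O(K^2\lambda_j)$.

Such a term involves only registers of height at least $j-1$. So a variable of height $j$ occurs only in terms of height at most $j+1$. Summing and using $\lambda_{j+1}=O(K\lambda_j)$ proves the bounds for $V$.

The remaining terms of (10) each involve one register. Apart from the factor $K^4\lambda_{j(B)}$, their values and their first and second partials are $O(M)$. ∎

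**Lemma C.4.** *Let $(a,a')$ be valid, and suppose the sign vector of $x_{B(\mathrm{root})}$ is not $p_n$. Then some variable $z$, of height $j$, has $|\partial_zE|\ge\lambda_j/K^2$. It can move at least $1/(24q)$ in the descent direction without leaving its interval.*

*Proof.* Suppose some coordinate of $\xi_B-A(x_B)$ has magnitude at least $1/2$. Its penalty derivative is at least $K^4\lambda_{j(B)}$ in magnitude, which dominates the derivative of $V$ by Lemma C.3. The descent direction points toward $A(x_B)$ and has room at least $1/2$.

Otherwise all these coordinates have magnitude below $1/2$, and this also holds nearby. We claim that $V$ equals the ideal root reward there.

If $\psi(|x_B|)>0$, then $A(x_B)$ is the pair of substrings selected by the sign vector of $x_B$. It is the only $\zeta$ contributing to a sum over $\xi_B$, and it has weight one. Thus every $u_\omega$ is ideal, and $\pi_\omega$ is ideal whenever $u_{\omega-1}>0$.

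For $\omega>1$, the coefficient of $\pi_\omega$ contains $c(u_{\omega-1})$. Indeed, the post-order predecessor of an internal vertex is its last child. For a leaf, it is the left sibling of the lowest vertex on its path to the root that has one. This proves the claim.

In particular, $V$ is locally independent of $\xi$. Every $\xi$-variable has room $1/2$ in both directions. We are therefore done unless

$$2K^4\|\xi_B-A(x_B)\|_\infty<K^{-2}\quad\text{for all }B.$$

In that case, the penalty has $x$-partials $O(M\lambda_j/K^2)$ at height $j$. Since $u_{\rm root}=0$, Lemma C.2 supplies an $x$-variable with the required room and a signed reward derivative of $\Omega(\lambda_j/(qK))$. As $Mq=o(K)$, the difference exceeds $\lambda_j/K^2$. ∎

### C.4 Proof of Theorem 3.6

*The architecture.* Multiply each variable of height $j$ by

$$\gamma_j=K^{-1}\sqrt{\lambda_j/\lambda_m},$$

and call the resulting vector $\theta$. It has $(mK+1)(q+2M)=O(K\log^3K)$ coordinates. For large $K$, it ranges over a box inside the unit ball.

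Divide each term of (10) by $\lambda_m$. By Lemma C.3, its value and first $\theta$-partials are $O(K^5M)$, and its second $\theta$-partials are $O(K^6M)$. Its value, gradient norm and Hessian operator norm are therefore at most $K^8/2$.

Use one message-passing layer of width one, with identity activation, $W^1\in[-1,1]$ and zero features. Let $\mathcal W$ be the product of this interval and the box. A label is a pair $(i,w)$, where $i\in\{1,2\}$ and $w$ is a row of the $P\times P$ Sylvester–Hadamard matrix or its negative. The head ignores the embeddings and has loss

$$\ell(\theta;i,w)=\frac1{K^8\lambda_m}\left(\frac{E^0}{2\sqrt P}+E_w^i\right).$$

This loss is public, bounded by $1$, $1$-Lipschitz and $1$-smooth. We have $d\le K^2$ and $|\mathcal Y|=4P$.

*The data.* Orthogonality of the rows and Cauchy–Schwarz give $\sum_w|\langle a,w\rangle|\le P^{3/2}$.

Client 1 creates $2P^{3/2}$ disjoint edges. For each row $w$, it gives $2|\langle a,w\rangle|$ of them the label $(1,\operatorname{sign}(\langle a,w\rangle)w)$. It labels the remaining edges in opposite pairs. The mean label vector is $a/\sqrt P$. Client 2 does the same with $a'$ and labels $(2,\cdot)$. By linearity,

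$$F=\frac{E}{2\sqrt P\,K^8\lambda_m}.$$

*Stationary points reveal the last key.* Suppose the root register does not have sign vector $p_n$. Lemma C.4 gives a $\theta$-coordinate in which the derivative of $F$ has magnitude at least

$$\frac{\lambda_j/K^2}{2\gamma_j\sqrt P\,K^8\lambda_m}\ge\frac1{2K^9\sqrt{P\lambda_m}}>K^{-m-10},$$

because $P\lambda_m=O(K^{2m}\log^3K)$. Its room in the descent direction is at least $\gamma_0/(24q)>K^{-m-10}$. Projection onto a box acts coordinatewise, so $\mathcal G>K^{-m-10}$.

Set $K=\lfloor\epsilon^{-1/(m+10)}\rfloor$. Every $\epsilon$-stationary point then reveals $p_n$. Client 1 can simulate the server and announce this key with $q$ further bits. By Lemma C.1, the protocol uses

$$\Omega(K^m)=\Omega\big(\epsilon^{-m/(m+10)}\big)$$

bits. Also $d\le\epsilon^{-2/(m+10)}$ and $D=O(\log(1/\epsilon))$. Choosing $m$ with $10/(m+10)<\eta$ completes the proof. ∎
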